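# On the cost of the spike in Global-Local priors for the sampling variances in Small Area Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-Local (GL) priors have recently been used to shrink the sampling variances of the Fay-Herriot model toward a Generalized Variance Function (GVF). The local prior is chosen so that the marginal prior has an infinite spike at the GVF. But the GVF is itself estimated, and we ask what the spike does to that estimate when the true variances scatter smoothly around it. Suppose that a positive fraction of the $m$ areas have sample sizes of order $N\to\infty$. Up to logarithmic factors, the posterior mean of the GVF coefficients then has random error of exact order $\min(N^{1/4}m^{-1/2},m^{-1/3})$. More precise direct variance estimates therefore give a noisier GVF. We find the limit law in every regime and show that credible intervals have limiting coverage zero. For the recommended Beta Prime prior we also find the exponent of their length once the error has saturated. When $N\ge m^2$, an interval of length $m^{-1+o(1)}$ misses its target by $m^{-1/3+o(1)}$. The Gamma local prior, which has no spike, keeps the rate $m^{-1/2}$.

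## 1 Introduction

Area-level Small Area Estimation (SAE) starts from direct estimates $y_i$ and Direct Variance Estimates (DVEs) $D_i$, computed from samples of sizes $n_i$ in $m$ areas. The model of Fay and Herriot (1979), in the form used by You and Chapman (2006), is

$$
y_i\mid\theta_i\sim\mathcal N(\theta_i,\sigma_i^2),\qquad \theta_i=x_i^\top\beta+u_i,\quad u_i\sim\mathcal N(0,\sigma_u^2),\qquad D_i\sim\frac{\sigma_i^2\chi^2_{n_i-1}}{n_i-1},\tag{1}
$$

with independent sampling errors, random effects and chi-squared variables. A single DVE is noisy, so the sampling variances are usually linked through a Generalized Variance Function (GVF), $\exp(z_i^\top\eta)$ with $\eta\in\mathbb R^q$ (Wolter, 2007). Maples et al. (2009) and Sugasawa et al. (2017) place the GVF in an Inverse-Gamma prior. You (2021) lets $\log\sigma_i^2$ vary normally around $z_i^\top\eta$.

Global-Local (GL) priors, such as the Horseshoe of Carvalho et al. (2010), entered SAE with Tang et al. (2018). Building on Hamura et al. (2024), Watakajaturaphon and Fúquene-Patiño (2026) proposed the GL prior

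$$
\sigma_i^2\mid\omega_i,\alpha,\eta\sim{\rm IG}\big(\alpha\omega_i+1,\ \alpha\omega_i\exp(z_i^\top\eta)\big).\tag{2}
$$

For the local parameter $\omega_i$ they compare a Gamma prior with the Beta Prime prior ${\rm BP}(a,b)$, whose density is proportional to $\omega^{a-1}(1+\omega)^{-a-b}$. They select ${\rm BP}(2,1/2)$, largely because the marginal prior of $\sigma_i^2$ then has an infinite spike at the GVF. The spike occurs exactly when $b\le1/2$, and never under the Gamma prior.

The shrinkage theory in both of these papers holds the center of the prior fixed. In practice the location of the spike is fitted to the data, and no GVF is exact. We ask how well $\eta$ is then estimated, and whether its posterior uncertainty can be believed. The Colombian application of Watakajaturaphon and Fúquene-Patiño (2026) prompts the question. There the posterior standard deviation of the coefficient of $\log n_i$ is 0.004 under (2), against 0.047 under the prior of Sugasawa et al. (2017).

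Existing theory does not settle this. In a regular misspecified model, the estimation error and the posterior spread are both of order $m^{-1/2}$, so credible intervals are wrong only by a constant factor (Kleijn and van der Vaart, 2012). A pole in a correctly specified density speeds up estimation (Ibragimov and Has'minskii, 1981, Chapter VI).

The closest results we know concern bounded singularities. Lai and Lee (2005) study $L_p$ regression, including small $p$. Chernoyarov et al. (2018) fit a signal with a cusp to a smooth true signal. Both obtain slow rates and limits of the type studied by Chernoff (1964) and Kim and Pollard (1990), and our saturated rate for $1/2<b<3/4$ is the analogue of theirs. Jun et al. (2015) obtain such limits for quasi-posterior means. A spike is an unbounded singularity, and in (1) it is smoothed on a scale set by the sample sizes.

This paper makes three contributions. First, we find the rate and limit law of the posterior mean of $\eta$, with the other parameters also unknown. Second, we show that the credible intervals have limiting coverage zero, and for $b=1/2$ we find how short they become. Third, we show that the parametric rate returns for $b>3/4$ and for the Gamma prior.

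Section 2 gives the setting, Section 3 the results and Section 4 the conclusions. The proofs are in the Appendix.

## 2 Model and assumptions

### 2.1 The GL model under a smooth lack of fit

We allow the GVF in (2) to be multiplied by a known offset $o_i\in(0,1]$. Let $\pi_\alpha$ be the density of $\xi=\alpha\omega_i$. The log-ratio of $\sigma_i^2$ to its GVF has prior density

$$
p_\alpha(t)=e^{-t}\int_0^\infty F(\xi)e^{-\xi\phi(t)}\pi_\alpha(\xi)\,d\xi,\qquad F(\xi)=\frac{\xi^\xi e^{-\xi}}{\Gamma(\xi)},\quad \phi(t)=t+e^{-t}-1.\tag{3}
$$

Put $\psi=(\eta,\log\alpha,\beta,\sigma_u^2)$, omitting $\log\alpha$ if $\alpha$ is fixed. The prior of $\psi$ has a continuous positive density on a compact box $\Psi$ on which $\sigma_u^2>0$. This includes truncations of the usual flat and Gamma priors.

Let $L_i(\psi)$ be the marginal density of $(y_i,\log D_i)$ under (1)–(2). Put $M_m(\psi)=m^{-1}\sum_i\mathbb E\log L_i(\psi)$. Here and below, $\mathbb E$ and $\mathbb P$ refer to the following true model.

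**(A1) Smooth lack of fit.** Model (1) holds with fixed parameters $\beta_*$ and $\sigma_{u*}^2>0$, and $\sigma_i^2=o_i\exp(z_i^\top\eta_*+\varepsilon_i)$. The $\varepsilon_i$ are independent with a positive density $f$. The derivatives of $f$ of orders $0$ to $3$ are $O(e^{-k|t|})$ for every $k$.

**(A2) Design.** The covariates are bounded. Each area is either *small*, with $2\le n_i\le C$, or *large*, with $w_i=n_i/N\in[1/C,C]$. Here $N\to\infty$ and $N\le m^C$. Give each area mass $1/m$. The resulting measures of $(x_i,z_i,o_i,n_i)$ over small areas and of $(x_i,z_i,o_i,w_i)$ over large areas converge weakly to $Q_S$ and $Q_L$, and $\int zz^\top dQ_L$ is positive definite.

Under (A1)–(A2), $M_m$ converges in $C^2(\Psi)$ to a limit $M$ (Lemma A.3). The last assumption is the customary one under misspecification.

**(A3) Unique best fit.** $M$ has a unique maximizer $\psi_0$, which is interior to $\Psi$, and $H=-\nabla^2M(\psi_0)$ is positive definite.

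Let $\psi_m\to\psi_0$ maximize $M_m$. We write $\eta_m,\alpha_m$ and $\eta_0,\alpha_0$ for the corresponding components, and $J^{-1}$ for the $\eta$-block of $H^{-1}$.

The offset accommodates the standard choice $z_i=(1,\log n_i)^\top$ when all areas are large and the true slope $\eta_{*1}$ is nonpositive. Take $o_i=N^{\eta_{*1}}$ and replace $\log n_i$ by $\log w_i$. This only redefines the intercept.

### 2.2 Verifying the assumptions

Proposition 2.1 verifies (A3) for the recommended prior and a log-normal lack of fit. It also shows that, without small areas, the limiting slopes are the true ones. The failures in Section 3 are therefore not caused by a wrong limit.

**Proposition 2.1.** *Assume (A1)–(A2) with $Q_S=0$. Suppose that $z_i$ contains an intercept, $\int xx^\top dQ_L$ is positive definite, and the local prior is ${\rm BP}(a,b)$ with $b\le1/2\le a$. Then (A3) holds on a suitable box, and $\eta_0$ and $\eta_*$ have the same slopes, in each of the following cases:*

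*(i) $\alpha\ge1/(2a+1)$ is fixed and $(\log f)''<0$;*

*(ii) $\alpha$ is unknown and $f$ is a centered normal density with sufficiently small variance.*

*Assumption (A3) persists when a sufficiently small proportion of small areas is added.*

*Proof.* See Appendix A.5.

## 3 Posterior behavior of the GVF coefficients

### 3.1 The posterior mean

Let $\hat\eta$ be the posterior mean and put $s=\sqrt{2/N}$. Each large area adds to the log-likelihood a ridge of width about $s$, located at the values of $\eta$ that fit its DVE exactly. As $s$ decreases, these ridges make the score more variable. They do not increase the order of the expected curvature, because $f$ is smooth. Table 1 shows the resulting rates.

| Local prior | Spike | Order of $\hat\eta-\eta_m$ |
|---|---|---|
| BP, $b<1/2$ | yes | $\min\{N^{1/4}m^{-1/2},\ m^{-1/3}\}$ |
| BP, $b=1/2$ | yes | $\min\{N^{1/4}m^{-1/2}/\log N,\ (m\log^2m)^{-1/3}\}$ |
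| BP, $1/2<b<3/4$ | no | $\min\{N^{3/4-b}m^{-1/2},\ m^{-1/(5-4b)}\}$ |
| BP with $b>3/4$, or Gamma | no | $m^{-1/2}$ |

*Table 1. Random error of the posterior mean of the GVF coefficients.*

To state the limit law, let $Z$ be standard normal and put

$$c_\alpha=\frac{2^{1-b}\,\Gamma(3/2-b)\,\alpha^b}{\sqrt\pi\,B(a,b)}.$$

For $0<x\le1$ and $\sigma\ge0$, define the height and shape of a ridge by

$$
\big(\kappa(x),\Lambda_\sigma(t)\big)=
\begin{cases}
\big(1,\ \log\mathbb E|t+\sigma Z|^{2b-1}\big),&b<1/2,\\[2pt]
\big(1/\log(e/x),\ -\mathbb E\log|t+\sigma Z|\big),&b=1/2,\\[2pt]
\big(x^{2b-1},\ -\frac{c_{\alpha_0}}{(2b-1)p_{\alpha_0}(0)}\mathbb E|t+\sigma Z|^{2b-1}\big),&1/2<b<3/4.
\end{cases}
$$

Let $\bar r$ solve $m\bar r^3=\kappa(\bar r)^2$. Passing to a subsequence if necessary, suppose that $s/\bar r\to\tau\in[0,\infty]$. Define

$$
\begin{aligned}
r&=\bar r,&V(x,w)&=\int\{\Lambda_{\tau/\sqrt w}(t+x)-\Lambda_{\tau/\sqrt w}(t)\}^2dt&&\text{if }\tau<\infty,\\
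r&=\kappa(s)/\sqrt{ms},&V(x,w)&=x^2\int\Lambda_{1/\sqrt w}'(t)^2dt&&\text{if }\tau=\infty.
\end{aligned}
$$

Let $G$ be the centered Gaussian field on $\mathbb R^q$ with $G(0)=0$ and

$$
\mathbb E\{G(h)-G(h')\}^2=\int f\big(z^\top(\eta_0-\eta_*)\big)\,V\big(z^\top(h-h'),w\big)\,dQ_L.\tag{4}
$$

**Theorem 3.1.** *Assume (A1)–(A3) and a ${\rm BP}(a,b)$ local prior with $b<3/4$. Then $\sqrt m\,r\to\infty$,*

$$
\frac{\hat\eta-\eta_m}{r}\ \Rightarrow\ h^*=\arg\max_h\Big\{G(h)-\tfrac12h^\top Jh\Big\},\qquad\text{and}\qquad{\rm Cov}(\eta\mid{\rm data})=o_{\mathbb P}(r^2).
$$

*Proof.* See Appendix A.2.

For $b=1/2$, the isometry of the Hilbert transform makes both extreme regimes explicit. If $N\ll(m\log^2m)^{2/3}$, then $V(x,w)=\pi^{3/2}\sqrt w\,x^2/2$ and $h^*$ is normal. If $N\gg(m\log^2m)^{2/3}$, then $r\sim\{9/(m\log^2m)\}^{1/3}$ and $V(x,w)=\pi^2|x|$. In that case, when $q=1$, $G$ is a multiple of Brownian motion and $h^*$ has a scaled Chernoff distribution.

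### 3.2 Credible intervals

Fix a unit vector $v$. Let $I_m$ be the equal-tailed credible interval for $v^\top\eta$ at any fixed level in $(0,1)$. By Theorem 3.1, this interval is short compared with the fluctuations of its location. Corollary 3.1 shows that it misses every deterministic target, including $v^\top\eta_*$ and $v^\top\eta_m$, however slowly $N$ grows.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, for every deterministic sequence $\mu_m$,*

$$
\mathbb P(\mu_m\in I_m)\to0\qquad\text{and}\qquad\sqrt m\,|v^\top\hat\eta-\mu_m|\to\infty\ \text{ in probability}.
$$

*Proof.* See Appendix A.3.

By comparison, least squares on $\log(D_i/o_i)$, after subtracting the known mean of the log chi-squared error, estimates the true slopes at rate $m^{-1/2}$.

Once $N$ passes about $m^{2/3}$, the error stops growing. Theorem 3.2 shows that the reported uncertainty nevertheless keeps falling, far below $m^{-1/2}$.

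**Theorem 3.2.** *Assume (A1)–(A3), $b=1/2$, and $N=m^{\gamma+o(1)}$ with $\gamma>2/3$. Then the length of $I_m$ satisfies*

$$
|I_m|=m^{-\chi+o_{\mathbb P}(1)},\qquad\chi=\min\Big\{\frac14+\frac{3\gamma}8,\ 1\Big\}.
$$

*Proof.* See Appendix A.4.

### 3.3 Prior choices for the local parameter

Removing the spike is not quite enough, since a sharp finite cusp remains for $1/2<b<3/4$. Beyond $3/4$, the derivative of $\log p_\alpha$ is locally square integrable and the usual orders return.

**Proposition 3.1.** *Assume (A1)–(A3), with either a Gamma local prior or ${\rm BP}(a,b)$ with $b>3/4$. Then $\hat\eta-\eta_m=O_{\mathbb P}(m^{-1/2})$, and $m\,{\rm Var}(v^\top\eta\mid{\rm data})$ is bounded away from zero and infinity in probability.*

*Proof.* See Appendix A.2.

## 4 Conclusions

When the GVF has a smooth lack of fit, a spike lets the best-measured areas destabilize it, and the posterior does not report the instability. Any positive fraction of such areas suffices. This matters wherever the fitted GVF is used, for example in an area with no DVE. A Gamma local prior, or a Beta Prime prior with $b>3/4$, avoids the loss of rate.

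The results are asymptotic and use a compact parameter set. For $b=1/2$ and $\tau=\infty$, the variance inflation has order $\sqrt N/\log^2N$, which grows slowly, so we do not claim that it accounts for the Colombian figures. We have not treated $b=3/4$, the interval length when $b\ne1/2$, or populations in which some areas satisfy the GVF exactly.

## Appendix: Proofs

Constants $c,C>0$ do not depend on $m$, $i$ or $\psi$, and all statements are for large $m$. We write $A=\sigma_u^2$, $p=p_\alpha$, and $\mathcal N(\cdot\,;A)$ for the centered normal density with variance $A$.

Extend the definition of $\kappa$ by $\kappa(x)=x^{2b-1}$ for $3/4\le b<1$, and by $\kappa(x)=x$ for $b\ge1$ or the Gamma prior. On $(0,1]$ put

$$\rho(x)=\kappa(x)/x,\qquad\Upsilon(x)=\kappa(x)^2/x.$$

Let $\bar p(x)$ equal $x^{2b-1}$ if $b<1/2$, $\log(e/x)$ if $b=1/2$, and $1$ otherwise. Set $\rho=\Upsilon=\bar p=1$ for $x>1$.

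The function $\rho$ is nonincreasing and $\rho(x)\le1+1/x$. If $b<3/4$, then $\Upsilon$ is regularly varying at zero with negative index, and

$$
\int_x^1\rho^2\le C\Upsilon(x),\qquad\Upsilon(y)\le C\Upsilon(x)\quad(y\ge x).\tag{5}
$$

The residual $t_i(\eta)=\log(D_i/o_i)-z_i^\top\eta$ equals $\varepsilon_i$ plus an independent variable. Its density is therefore bounded, Lipschitz, and bounded below near zero, uniformly in $i$ and $\eta$.

### A.1 The marginal likelihood

Let $E_t$ denote expectation for the law of $\xi$ proportional to the integrand in (3). Then

$$
(\log p)'(t)=-1+(e^{-t}-1)E_t\xi.\tag{6}
$$

Put $S(t)=(|t|^{2b-1}-1)/(1-2b)$, read as $-\log|t|$ when $b=1/2$. It satisfies $S(dt)=d^{2b-1}S(t)+S(d)$ for $d>0$.

**Lemma A.1.**

*(i) The first three derivatives of $\log p_\alpha(t)$ in $\log\alpha$ are bounded.*

*(ii) We have $|p'|\le Cp$ for $|t|\ge1/4$. If $b\ge1$ or the prior is Gamma, this holds for all $t\neq0$.*

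*(iii) If $b<1$, then $p(t)\asymp\bar p(|t|)$ on $[-2,2]$. Moreover $p=c_\alpha S+\tilde p$, where $\tilde p$ is locally absolutely continuous and $|\tilde p'|\le C(1+p)$.*

*Proof.* (i) These derivatives are polynomials in the $E_t$-moments of the corresponding derivatives of $\log\pi_\alpha(\xi)$. For the BP prior the latter are bounded, uniformly in $\alpha>0$. For the Gamma prior they are $O(1+\xi)$, and $E_t\xi^j\le E_0\xi^j$.

(ii) Let $a$ also denote the Gamma shape. The function $\xi^{-a}F(\xi)\pi_\alpha(\xi)$ is nonincreasing, so $E_t\xi\le(a+1)/\phi(t)$. By (6), this settles $|t|\ge1/4$. In the two special cases, $\xi F\pi_\alpha\le C\xi^{-1/2}$, so $E_t\xi\le C/|t|$ near zero.

(iii) Stirling's formula gives, for $\xi\ge1$,

$$F(\xi)\pi_\alpha(\xi)=\frac{\alpha^b}{\sqrt{2\pi}B(a,b)}\,\xi^{-b-1/2}\{1+O(1/\xi)\}.$$

Also $\phi(t)=t^2\{1+O(t)\}/2$. Substituting in (3) and (6) gives $p\asymp\bar p$ and $p'=c_\alpha S'+O(\bar p)$ on $[-2,2]\setminus\{0\}$. Outside this interval use (ii).

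It remains to exclude a jump of $\tilde p$ at zero. For small $t>0$ choose $t'=-t+O(t^2)$ with $\phi(t')=\phi(t)$. Then $e^tp(t)=e^{t'}p(t')$, so both $p(t)-p(t')$ and $S(t)-S(t')$ tend to zero. ∎

The density of $\log(\chi_n^2/n)$ is $g_n(\zeta)=F(n/2)\exp\{-n(e^\zeta-1-\zeta)/2\}$. Put $p_n=p*g_n$ and $\lambda=\log p_n$.

**Lemma A.2.** *If $n=n_i$ for a small area, then $|\lambda'|\le C$. For a large area the following hold.*

*(i) $|\lambda'(t)|+s|\lambda''(t)|\le C\rho(|t|+s)$.*

*(ii) Let $b<3/4$ and $cs\le d\le1$. On bounded sets of $t$, the function $\{\lambda(dt)-\lambda(d)\}/\kappa(d)$ is $O(1+|\log|t||)$. If $d\to0$, $\sqrt{2/n}/d\to\sigma$ and $\alpha\to\alpha_0$, it converges to $\Lambda_\sigma(t)-\Lambda_\sigma(1)$ for $t\ne0$. If $\sigma>0$, its derivative also converges, locally uniformly.*

*(iii) Let $b<3/4$, $|x|\le\delta\le C$, and $Y=\lambda(t_i(\eta)+x)-\lambda(t_i(\eta))$. Then*

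$$|Y|\le C\min(\delta/s,\log m),\qquad\mathbb E|Y|\le C\delta\log(1/s),\qquad\mathbb EY^2\le C\delta^2\Upsilon(\delta+s).$$

*Proof.* Let $\Theta$ be a smooth cutoff equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. For a smooth kernel $k$,

$$
(p*k)'=(p\Theta)*k'+\{p(1-\Theta)\}'*k,\qquad|\{p(1-\Theta)\}'|\le Cp.\tag{7}
$$

For a small area take $k=g_n$, so that $k'=n(1-e^\zeta)k/2$. The first term in (7) is $O(p_n)$ for $t\le1$. For $t>1$ it decays doubly exponentially, whereas $p_n(t)\ge ce^{-Ct}$. Hence $|\lambda'|\le C$.

(i) Put $\bar g(\zeta)=s^{-1}e^{-c|\zeta|/s}$. Then $|g_n^{(j)}|\le Cs^{-j}\bar g$ for $j\le2$, and $g_n\ge c/s$ on $[-s,s]$. By Lemma A.1, both $p_n$ and $p*\bar g$ are comparable to $\bar p(|t|+s)$ for $|t|\le1$. For $|t|>1$ both are comparable to $p(t)\ge ce^{-C|t|}$.

It suffices to prove $|(p*k)'|\le C\rho(|t|+s)p_n$ for $k=g_n$ and for $k=sg_n'$. This is immediate if $|p'|\le Cp$ everywhere, so let $b<1$. For $|t|>1$ it follows from (7), whose first term is $O(s^{-2}e^{-c|t|/s})$. For $|t|\le1$, Lemma A.1(iii) gives

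$$
(p*k)'=c_\alpha(S*k)'+O(p_n).\tag{8}
$$

Rescale by $s$ and apply the splitting (7) to $S$. This gives $|(S*k)'(t)|\le C(|t|+s)^{2b-2}$, which proves (i). It also shows that, uniformly in $n$,

$$(S*g_n)'(t)/S'(t)\to1\quad\text{as }|t|/s\to\infty.\tag{9}$$

(ii) Let $\zeta\sim g_n$. For bounded $t$, the scaling identity for $S$ and the bound on $\tilde p'$ give

$$
p_n(dt)=c_\alpha d^{2b-1}\,\mathbb ES(t-\zeta/d)+c_\alpha S(d)+(\tilde p*g_n)(0)+O(d\,\bar p(d)).\tag{10}
$$

Thus $|\lambda(d)-\lambda(-d)|\le C\kappa(d)$, and integrating (i) on each side of zero gives the stated bound. The standardized density $g_n$ and its derivative converge to their normal counterparts under an exponential envelope. The limits now follow by taking logarithms in (10) in each of the three cases for $b$, and from (8).

(iii) The first two bounds follow by integrating (i). If $\delta\le s$, or if $|t_i|\ge2\delta$, then $|Y|\le C\delta\rho(|t_i|+s)$, and (5) applies. If $s<\delta\le1$, part (ii) with $d=\delta$ shows that the event $|t_i|<2\delta$ contributes at most $C\delta\kappa(\delta)^2$. Larger $\delta$ follow from the triangle inequality. ∎

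The next lemma shows that the direct estimates and the other parameters add only a Lipschitz term. Put $\lambda_i=\log(p_\alpha*g_{n_i})$ for large areas and $\lambda_i=0$ for small areas.

**Lemma A.3.**

*(i) There are variables $K_i$, depending only on area $i$, with $\limsup_m\max_i\mathbb EK_i^k<\infty$ for every $k$, such that for all $\psi,\psi'\in\Psi$,*

$$
\big|\log L_i(\psi')-\log L_i(\psi)-\lambda_i(t_i(\eta'))+\lambda_i(t_i(\eta))\big|\le K_i|\psi'-\psi|.\tag{11}
$$

*Here $\lambda_i$ uses the value of $\alpha$ in $\psi$.*

*(ii) $M_m$ converges in $C^2(\Psi)$.*

*Proof.* Write $t=t_i(\eta)$, $R=y_i-x_i^\top\beta$, $D=D_i$ and $n=n_i$. Let $\mathsf t$ be the Student density with $n-1$ degrees of freedom, and put $\Delta=\log\{(n-1+T^2)/n\}$. Then

$$
\begin{aligned}
L_i&=\int g_{n-1}(\zeta)\,p(t-\zeta)\,\mathcal N(R;A+De^{-\zeta})\,d\zeta\\
&=\int p_n(t+\Delta)\,\mathsf t(T)\,\mathcal N(R-T\sqrt D;A)\,dT.
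\end{aligned}\tag{12}
$$

The second form follows from the identity $g_{n-1}(\zeta)\mathcal N(T;e^{-\zeta})=\mathsf t(T)g_n(\zeta+\Delta)$.

By the first form and Lemma A.1(i), the derivatives of $\log L_i$ of orders $j=1,2,3$ in $(R,\log D,A,\log\alpha)$, at fixed $t$, are $O((1+R^2)^j)$.

(i) Change $\eta$ first and the other parameters afterwards. The second change costs at most $C(1+y_i^2)|\psi'-\psi|$.

For the first change, let $E^*$ refer to the law of $T$ proportional to the second integrand in (12). Then $\partial_t\log L_i=E^*\lambda'(t+\Delta)$, which is bounded for a small area. For a large area, $|\lambda''|\le Cn$ and $|\Delta|\le C(1+T^2)/n$, so

$$|\partial_t\log L_i-\lambda'(t)|\le C(1+E^*T^2).$$

Lemma A.2(i) gives $|\lambda(t+\Delta)-\lambda(t)|\le C\log(2+|T|)$. Let $T_i=(y_i-\theta_i)/\sqrt{D_i}$, which has density $\mathsf t$. Bound the normalizing integral from below on the interval of length $(1+D)^{-1/2}$ that starts at $T_i$ and points toward zero. There $|R-T\sqrt D|\le C+|u_i|$. Hence, for every $\psi$, the density of $T$ under $E^*$ is at most $\Omega_i(2+|T|)^C\mathsf t(T)$, where

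$$\Omega_i=Ce^{Cu_i^2}(1+D_i)^{1/2}(3+|T_i|)^C/\mathsf t(T_i).$$

Hölder's inequality gives $\mathbb E\Omega_i^c\le C$ for some small $c$. For each fixed $j$ and large $N$, Jensen's inequality gives $E^*T^2\le(E^*T^{2j})^{1/j}\le C_j\Omega_i^{1/j}$. Taking $j\ge k/c$ proves (i).

(ii) In the integral defining $\mathbb E\log L_i$, substitute $\varepsilon_i=\varepsilon'+z_i^\top(\eta-\eta_*)$. Then $t$ no longer depends on $\eta$, which enters only through $f$, $R$ and $\log D$. The derivative bounds above and (A1) show that $M_m$ is bounded in $C^3$. It therefore suffices to prove pointwise convergence.

Jensen's inequality in (12) gives $\log L_i\ge-C(1+|t|+R^2+D)$. Also $\mathbb EL_i\le C\sup f$. So $\log L_i$ is bounded in $L^2$. For small areas its expectation is continuous in the design point. For large areas, (12) converges to $p(t)\mathcal N(R;A+D)$, locally uniformly for $t\ne0$. Assumption (A2) now gives convergence, and the large areas contribute

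$$
\int\Big[\mathbb E\log p_\alpha\big(\varepsilon-z^\top(\eta-\eta_*)\big)+\mathbb E\log\mathcal N(y-x^\top\beta;A+\sigma^2)\Big]dQ_L\tag{13}
$$

to $M$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* We follow the rescaling scheme of Kim and Pollard (1990), with moment bounds in place of envelopes. In every regime, $r=O(m^{-1/3})$ and $mr^2\asymp\Upsilon(r+s)\to\infty$. If $\tau=\infty$, then $r/s\to0$. Put

$$
\mathbb Z_m(u)=\frac1{mr^2}\sum_i\{\log L_i(\psi_m+ru)-\log L_i(\psi_m)\},\qquad\mathbb G_m=\mathbb Z_m-\mathbb E\mathbb Z_m.
$$

By (A3) and Lemma A.3(ii), $\mathbb E\mathbb Z_m(u)\to-u^\top Hu/2$ locally uniformly. Also $\mathbb E\mathbb Z_m(u)\le-2c_0|u|^2$ throughout the domain, for some $c_0>0$.

*Step 1: increments.* Let $\delta=r|u-u'|$. Rosenthal's inequality, (11) and Lemma A.2(iii) give, for $k\ge2$,

$$
mr^2\|\mathbb G_m(u)-\mathbb G_m(u')\|_k\le C_k\big\{\sqrt m\,\delta\,\Upsilon(\delta+s)^{1/2}+m^{1/k}\min(\delta/s,\log m)\big\}.
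$$

The function $\delta\Upsilon(\delta+s)$ is nondecreasing. Together with (5), this bounds the first term by $Cmr^2\max\{(\delta/r)^{1/2},\delta/r\}$.

If $s\ge m^{-2/5}$, then $mrs\ge m^{1/10}$, so the second term is at most $mr^2(\delta/r)$ for $k\ge10$. If $s<m^{-2/5}$, then $mr^2\ge m^c$. The second term is then at most $m^{1/k}s^{-\vartheta}(\delta/r)^\vartheta\log m$ for any $\vartheta\in(0,1/2]$. Since $1/s\le m^C$, this is at most $mr^2(\delta/r)^\vartheta$ for small $\vartheta$ and large $k$.

We can thus fix $\vartheta$ and $k$ with $k\vartheta>\dim\psi$ such that

$$
\|\mathbb G_m(u)-\mathbb G_m(u')\|_k\le C\max(|u-u'|^\vartheta,|u-u'|).\tag{14}
$$

*Step 2: localization.* Extend $\mathbb G_m$ to the whole space by projection onto its domain. By (14) and the Kolmogorov–Chentsov theorem, $\mathbb G_m$ is tight for local uniform convergence. The same theorem, applied to $\mathbb G_m(R\,\cdot)/R$, gives $\mathbb E\sup_{|u|\le R}|\mathbb G_m(u)|\le CR$ for $R\ge1$. Markov's inequality on dyadic shells yields

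$$
\mathbb P\big\{\mathbb Z_m(u)>-c_0|u|^2\text{ for some }|u|\ge R\big\}\le C/R.\tag{15}
$$

*Step 3: the limit field.* Let $h$ be the $\eta$-component of $u$, and use $\alpha_m$ in $\lambda_i$. Put $Y_i(h)=\lambda_i(t_i(\eta_m+rh))-\lambda_i(t_i(\eta_m))$. By (11),

$$\mathbb G_m(u)=\frac1{mr^2}\sum_i\{Y_i(h)-\mathbb EY_i(h)\}+O_{\mathbb P}\big((mr^2)^{-1/2}\big).$$

The bounds in Step 1 show that the summands, divided by $mr^2$, are uniformly $o(1)$. Lindeberg's condition therefore holds. Lemma A.2(iii) also gives $(\mathbb EY_i)^2=o(mr^4)$. It remains to find the limit of $\mathbb E\{Y_i(h)-Y_i(h')\}^2/(mr^4)$ along a convergent sequence of large-area design points.

Let $d=r$ if $\tau<\infty$ and $d=s$ otherwise, so that $mr^4=r^2\Upsilon(d)$. Substitute $t_i(\eta_m)=dt$. The density of $t_i(\eta_m)$ at $dt$ tends to $f(z^\top(\eta_0-\eta_*))$.

On $|t|\le K$, apply Lemma A.2(ii) and dominated convergence, using the derivative statement when $\tau=\infty$. By Lemma A.2(i) and (5), the range $|t|>K$ contributes at most $C\Upsilon(Kd)/\Upsilon(d)$. This tends to zero as $m\to\infty$ and then $K\to\infty$.

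The limit is thus the integrand of (4). Averaging with (A2) gives

$$\mathbb Z_m\Rightarrow\mathbb Z,\qquad\mathbb Z(u)=G(h)-u^\top Hu/2.$$

*Step 4: the posterior.* Maximizing $\mathbb Z$ over the coordinates other than $h$ leaves $G(h)-h^\top Jh/2$. A maximizer exists by (15). A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). So $\mathbb Z$ has a unique maximizer $u^*$, with $\eta$-component $h^*$.

The posterior density of $u$ is proportional to $\exp\{mr^2\mathbb Z_m(u)\}$, up to a factor bounded above and below. Along subsequences, take a Skorokhod representation of $\mathbb Z_m$ jointly with the tight radius beyond which $\mathbb Z_m(u)\le-c_0|u|^2$.

Outside any given neighborhood of $u^*$, we eventually have $\mathbb Z_m(u)\le\mathbb Z(u^*)-c'(1+|u|^2)$ for a random $c'>0$. On a smaller neighborhood, $\mathbb Z_m\ge\mathbb Z(u^*)-c'/2$. Since $mr^2\to\infty$, the posterior expectation of $|u-u^*|^2$ tends to zero. Both assertions follow. ∎

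*Proof of Proposition 3.1.* Now $\int_0^1\rho^2<\infty$. Lemma A.2(i) and the Cauchy–Schwarz inequality give $\mathbb EY^2\le C\delta^2$ and $|Y|\le C\delta^{1/2}$.

Take $r=m^{-1/2}$. The second term in Rosenthal's inequality is at most $C(m\delta^{1+k/2})^{1/k}\le C(\delta/r)^{1/2+1/k}$. Hence (14) holds with $\vartheta=1/2$, and so does (15).

The posterior density of $u$ is now comparable to a multiple of $\exp\mathbb Z_m(u)$. By tightness and (15), its second moment and its supremum are both $O_{\mathbb P}(1)$. The first fact gives the upper bounds, and the two together give the lower bound on the variance. ∎

### A.3 Proof of Corollary 3.1

Pass to a subsequence along which $\tau$ exists. By Chebyshev's inequality and Theorem 3.1, $I_m$ lies within $o_{\mathbb P}(r)$ of $v^\top\hat\eta$. It suffices to show that $v^\top h^*$ has no atoms. If $\tau=\infty$, then $h^*$ is a nondegenerate normal vector.

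Let $0<\tau<\infty$. All derivatives of $\Lambda_\sigma$ of positive order are square integrable, so $G$ is smooth. Its gradient is stationary and nondegenerate. Bulinskaya's lemma states that a $C^1$ random map from a compact subset of $\mathbb R^{q-1}$ to $\mathbb R^q$, whose values have uniformly bounded densities, almost surely has no zero (Adler and Taylor, 2007, Lemma 11.2.10). Apply it to $\nabla G(h)-Jh$ on the hyperplane $v^\top h=x$.

For $\tau=0$ we adapt the Cameron–Martin argument of Cattaneo et al. (2025). Represent $G(h)$ as the integral of $\Lambda_0(t+z^\top h)-\Lambda_0(t)$ against white noise with intensity $f(z^\top(\eta_0-\eta_*))\,dt\,dQ_L$.

Away from frequency zero, the Fourier transform of $\Lambda_0$ is a nonzero multiple of $|\omega|^{-\max(1,2b)}$. Take a smooth compactly supported function equal to $x$ on a given bounded interval. Dividing Fourier transforms gives $k\in L^2$ with

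$$\int\{\Lambda_0(t+x)-\Lambda_0(t)\}k(t)\,dt=x$$

on that interval. The test functions $(z^\top h_1)k(t)$, $h_1\in\mathbb R^q$, then show that on any ball all linear functions belong to the Cameron–Martin space of $G$.

Let $W(h)=G(h)-h^\top Jh/2$, and let $h_R$ be its almost surely unique maximizer on $|h|\le R$. Suppose that $x$ is an atom of $v^\top h^*$. Then for some $R$,

$$\mathbb P(v^\top h_{R+2}=x,\ |h_{R+2}|\le R)>0.$$

For $|h_1|\le1$, the field $W(\cdot+h_1)-W(h_1)$ has the law of $W$ plus a linear function. On balls, this law is equivalent to that of $W$. Hence $\mathbb P(v^\top h_{R+1}=x+v^\top h_1)>0$ for every $|h_1|\le1$. This gives uncountably many atoms, a contradiction. ∎

### A.4 Proof of Theorem 3.2

The upper bound uses a leave-one-out identity of the kind found in the cavity method (Talagrand, 2011) and in Bayesian cross-validation (Watanabe, 2010). If the posterior were spread out, each area would pull it toward its own ridge. Summed over the areas, these pulls would produce more near-zero residuals than any $\eta$ can have.

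Let $\mathcal B=\{\psi:|\psi-\psi_m|\le m^{-1/3}\}$. Since $r=o(m^{-1/3})$, Step 4 above shows that its posterior mass tends to one. Write $\langle\cdot\rangle$ for the posterior restricted to $\mathcal B$, and $\langle\cdot\rangle_{-i}$ for the same posterior with area $i$ omitted. Superscripts 1 and 2 denote independent draws. Fix a small $\epsilon'>0$ and put $\mathcal E=\{\max_iK_i\le m^{\epsilon'}\}$, so that $\mathbb P(\mathcal E^c)\le m^{-10}$.

Use $\alpha_m$ in $\lambda_i$. By Lemma A.2(i) and $\log(1/s)\asymp\log m$, the oscillation of $\lambda_i$ on an interval of length $Cm^{-1/3}$ is bounded. Hence (11) gives, for nonnegative functions of one or two draws,

$$
\langle\cdot\rangle\le C\langle\cdot\rangle_{-i}\quad\text{on }\mathcal E.\tag{16}
$$

*Upper bound.* Sums in this part run over the large areas. Put $P_i=e^{\lambda_i}$. By Lemma A.1(iii), $P_i(t)=-c_{\alpha_m}\log(|t|+s)+O(1)$ for $|t|\le1$, and $P_i$ is bounded elsewhere. By (8) and (9), there is a constant $K$ with $P_i'(t)\le-c/t$ on $[Ks,1/K]$.

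For $\max(s,1/m)\le d\le m^{-1/3}$, define

$$\varphi_i(t)=\{P_i(t)-P_i(3Kd)\}_+.$$

This function is at most $C\log m$ and vanishes for $|t|>Cd$. Below, $\varphi_i$ and $P_i$ are evaluated at $t_i(\eta)$. Since $\varphi_i$ is a nondecreasing 1-Lipschitz function of $P_i$,

$$
\Xi_i:=\frac{\langle\varphi_iP_i\rangle_{-i}}{\langle P_i\rangle_{-i}}-\langle\varphi_i\rangle_{-i}
=\frac{\langle(\varphi_i^1-\varphi_i^2)(P_i^1-P_i^2)\rangle_{-i}}{2\langle P_i\rangle_{-i}}
\ge\frac{c\,\langle(\varphi_i^1-\varphi_i^2)^2\rangle_{-i}}{\log m}.
$$

Area $i$ is independent of $\langle\cdot\rangle_{-i}$. For fixed $\eta^1,\eta^2$, the smaller of its two residuals lies in $[Kd,2Kd]$ with probability at least $cd$. On that event,

$$|\varphi_i^1-\varphi_i^2|\ge c\min\{|z_i^\top(\eta^1-\eta^2)|/d,\,1\}.$$

Using (16), and then summing with (A2), we obtain

$$
\sum_i\mathbb E\,\Xi_i\ge\frac{c\,md}{\log m}\,\mathbb E\Big[1_{\mathcal E}\big\langle\min(|\eta^1-\eta^2|/d,1)^2\big\rangle\Big].\tag{17}
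$$

We now bound the same sum from above. Put $\bar\mu=\sum_i\mathbb E\varphi_i(t_i(\eta_m))\le Cmd\log m$. The residual densities are Lipschitz, so each $\mathbb E\varphi_i(t_i(\eta))$ varies over $\mathcal B$ by at most $Cm^{-1/3}d\log m$. Note that $m^{2/3}d\le\sqrt{md}$. Independence gives the first inequality below, and Bernstein's inequality on a grid of polynomial size gives the second:

$$
\sum_i\mathbb E\langle\varphi_i\rangle_{-i}\ge\bar\mu-C\sqrt{md}\log m,\qquad
\mathbb E\sup_{\mathcal B}\sum_i\varphi_i\le\bar\mu+C\sqrt{md}\log^2m.
$$

On $\mathcal E$, (11) gives

$$\frac{\langle\varphi_iP_i\rangle_{-i}}{\langle P_i\rangle_{-i}}\le(1+Cm^{\epsilon'-1/3})\langle\varphi_i\rangle.$$

Also $\sum_i\langle\varphi_i\rangle\le\sup_{\mathcal B}\sum_i\varphi_i$. Therefore $\sum_i\mathbb E\,\Xi_i\le m^{2\epsilon'}\sqrt{md}$, and (17) yields

$$
\mathbb E\big\langle\min(|\eta^1-\eta^2|/d,1)^2\big\rangle\le m^{3\epsilon'}(md)^{-1/2}.\tag{18}
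$$

Fix a small $\epsilon>0$ and take $\epsilon'<\epsilon/6$. If $\gamma<2$, choose $d=s$ and note that $s^2(ms)^{-1/2}=m^{-2\chi+o(1)}$. If $\gamma\ge2$, choose $d=m^{-1+\epsilon}$. In both cases, (18) and Markov's inequality show that $|\eta^1-\eta^2|\le m^{-\chi+\epsilon}$ with probability tending to one. Some ball of this radius therefore has posterior mass $1-o_{\mathbb P}(1)$. So $|I_m|\le2m^{-\chi+\epsilon}$ with probability tending to one.

*Lower bound.* Let $\delta=m^{-\chi-\epsilon}$, and regard $v$ as a direction in $\Psi$. For a fixed integer $j$, put

$$U_i(\psi)=\log L_i(\psi+j\delta v)+\log L_i(\psi-j\delta v)-2\log L_i(\psi).$$

We claim that the sum $\sum_iU_i$ over all areas tends to zero in probability at a posterior draw.

If $\gamma\ge2$, then (11), (16) and Lemma A.2(iii) give

$$\mathbb E\Big[1_{\mathcal E}\Big\langle\sum_i|U_i|\Big\rangle\Big]\le C\sum_i\sup_{\mathcal B}\mathbb E|U_i|\le Cm\delta\log m\to0.$$

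If $\gamma<2$, then $|\sum_i\mathbb EU_i|\le Cm\delta^2\to0$ by Lemma A.3(ii). Lemma A.2(i) gives $|\lambda_i''|\le Cs^{-2}$ and $\mathbb E\lambda_i''(t_i)^2\le Cs^{-3}$. By (11) and Rosenthal's inequality,

$$
\Big\|\sum_i(U_i-\mathbb EU_i)\Big\|_k\le C_k\big\{\sqrt m\,(\delta^2s^{-3/2}+\delta)+m^{1/k}\delta^2s^{-2}\big\}\le m^{-\epsilon/2}
$$

for every large fixed $k$. Each $U_i$ is Lipschitz with constant $C(s^{-1}+K_i)$. A union bound on a grid of polynomial size therefore proves the claim uniformly on $\mathcal B$.

Fix an integer $j_0$, and let $\pi_m$ be the posterior density. By the claim, on a set of posterior mass $1-o_{\mathbb P}(1)$,

$$\pi_m(\psi)\le C\{\pi_m(\psi+j\delta v)+\pi_m(\psi-j\delta v)\},\qquad j=1,\dots,j_0,$$

with $C$ independent of $j_0$. Integrate over the part of this set where $v^\top\eta$ lies in a given interval of length less than $\delta$, and sum over $j$. The translated sets are disjoint, so every such interval has posterior mass at most $C/j_0+o_{\mathbb P}(1)$, uniformly. Taking $j_0$ large gives $\mathbb P(|I_m|\ge\delta)\to1$. ∎

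### A.5 Proof of Proposition 2.1

The second term in (13) is the expected log-likelihood of a correctly specified normal model. It has a unique nondegenerate maximum at $(\beta_*,\sigma_{u*}^2)$. It therefore suffices to show that

$$\mathcal M(u,\alpha)=\int\log p_\alpha(t)\,f(t+u)\,dt$$

has a unique nondegenerate maximum. If $u_0$ is its first coordinate, then $\eta_0$ is $\eta_*$ with $u_0$ added to the intercept.

(i) We first show that $p_\alpha$ is unimodal. By (6) it decreases for $t>0$. For $t<0$, put $x=e^{-t}-1$ and $\mu=E_t\xi$. Integration by parts, the inequality $\xi F'/F>1/2$, and Jensen's inequality give

$$
\phi(t)\mu=E_t\Big\{\frac{\xi F'(\xi)}{F(\xi)}+a-\frac{(a+b)\xi}{\alpha+\xi}\Big\}>\frac{(a+1/2)\alpha}{\alpha+\mu}.
$$

Also $\phi(t)=x-\log(1+x)\le x^2/(2+x)$. If $x\mu\le1$, these inequalities imply $1+\alpha x>(a+1/2)\alpha(2+x)$, contrary to the assumptions on $a$ and $\alpha$. So $p_\alpha$ increases for $t<0$.

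Write $\{\log p_\alpha>y\}=(l_y,r_y)$, where $l_y<0<r_y$. Fubini's theorem gives

$$
\frac{\partial_u\mathcal M(u,\alpha)}{f(u)}=\int_{\mathbb R}\frac{f(r_y+u)-f(l_y+u)}{f(u)}\,dy.
$$

Since $(\log f)''<0$, the integrand has a negative derivative in $u$, and hence so does the left side. Also $\mathcal M\to-\infty$ as $|u|\to\infty$. There is thus exactly one critical point, and $\partial_u^2\mathcal M<0$ there.

(ii) Let $\varsigma^2$ be the variance of $f$, and put $u=\varsigma u'$ and $\alpha=\alpha'/\varsigma^2$. As $\varsigma\to0$, formula (3) shows that $\varsigma p_\alpha(\varsigma t)$ converges for $t\ne0$ to the density of $Z/\sqrt{\alpha'\omega}$.

By unimodality, $\varsigma p_\alpha(\varsigma t)\le1/|t|$. Restricting (3) to $\omega\in[1,2]$ bounds its logarithm below by $-C(1+t^2e^{|t|})$, for $\alpha'$ in a compact interval. With Lemma A.1(i), it follows that $\mathcal M+\log\varsigma$ converges in $C^2$ on compact sets of $(u',\log\alpha')$.

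The limiting density is symmetric and unimodal. By the argument in (i), the limiting criterion has a unique nondegenerate maximum in $u'$ at zero, where its mixed derivative vanishes. At $u'=0$ the criterion equals

$$\mathbb E\log k\big(\tfrac12\log\alpha'+\log|Z|\big)+\text{constant},$$

where $k$ is the density of $\log|Z|-\frac12\log\omega$. This density is a convolution of log-concave densities, so it is log-concave. Since $\log|Z|$ has a positive density, the criterion has a strictly negative second derivative in $\log\alpha'$, and it tends to $-\infty$ at both ends.

The limit therefore has a unique nondegenerate maximum. Fix a compact interval of $\log\alpha'$ containing the maximizing value in its interior. For small $\varsigma$, $C^2$ convergence transfers the property to $\mathcal M$ on $|u'|\le1$. Part (i) excludes maxima with $|u'|>1$.

Finally, the contribution of the small areas to $M$ has $C^2$ norm at most $C$ times their proportion. A sufficiently small perturbation in $C^2$ preserves (A3). ∎
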